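# Multiclass Boosting and the Size of a Plurality Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

Most multiclass boosting algorithms output a weighted plurality vote over a base class, and their analysis assumes that some such vote fits the data. We ask how many weak hypotheses this vote must contain when there are only $n$ examples. With two labels, $n$ hypotheses suffice. With $k$ labels the standard bound is $n(k-1)$, and it is not clear that any bound exists in terms of $n$ alone.

We show that one does, and that it is a tower of twos of height $n/3\pm O(1)$. The same tower gives the inverse of the smallest possible margin. The lower bound holds for base classes of Natarajan dimension at most 6, and already ten examples can require more than $10^{500}$ weak hypotheses. For a given $k$ we find a sharp transition at $3\log^*k$ examples. A constant number of examples below this point, $\log k$ hypotheses always suffice, while a constant number above it, $\Omega(k)$ may be needed. From $4\log^*k+O(1)$ examples on, the bound $n(k-1)$ is tight up to a constant factor.

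## 1 Introduction

A boosting algorithm collects hypotheses from a simple base class and combines them into an accurate predictor. With many labels, the usual combination is a weighted plurality vote. Each hypothesis in the vote costs a call to the weak learner, so the size of the smallest accurate vote limits the efficiency of every algorithm of this form.

Brukhim, Hazan, Moran, Mukherjee and Schapire [6] studied multiclass boosting under the assumption that the target is a plurality vote over the base class. They showed that a booster which outputs such a vote must pay polynomially in the number of labels $k$, either in calls or in the resources of each call. Their proof hides one indispensable hypothesis in the base class. To this end they construct $n$ examples and $2n-1$ hypotheses, all of which must take part in any vote that fits the examples.

**The Size of a Vote.** This construction has a feature that is impossible with two labels. If a weighted majority fits $n$ binary examples, then by linear programming so does a weighted majority of at most $n$ of its members. The class of [6] needs almost twice as many, because a plurality vote may have to split its wrong votes among several labels.

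How far can this go? With $k$ labels, linear programming gives the bound $n(k-1)$. Boosting gives $O(\log(nk)/\gamma^2)$ when the margin is $\gamma$ [6], but the margin could itself vanish as $k$ grows. We are led to the following question.

> *If some plurality vote fits $n$ examples, is there one whose size is bounded in terms of $n$ alone? If so, what is the bound?*

### 1.1 Contributions

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. Let $\log^*z$ be the least $j$ with $\mathrm{tow}(j)\ge z$. All logarithms are in base 2.

**A Bound Free of the Labels.** We prove that if some plurality vote fits $n$ examples, then so does a vote of at most $\mathrm{tow}(\lfloor n/3\rfloor+6)$ hypotheses, whatever the base class and the label set (Theorem 4). The same quantity bounds the inverse of the best margin. Thus, on a fixed number of examples, the optimal margin cannot be both positive and arbitrarily small.

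**A Matching Tower.** We construct instances that require $\mathrm{tow}(\lfloor n/3\rfloor-1)$ hypotheses (Theorem 5). This determines the height of the tower up to an additive constant: it rises by one level for every three examples. As in [6], the base class is easy to learn, in that any empirical risk minimizer (ERM) learns it from a number of examples independent of $n$ and $k$.

| Worst case over $n$ examples | Two labels (classical) | Any number of labels |
|---|---|---|
| Size of the smallest vote | at most $n$ | $\mathrm{tow}(n/3\pm O(1))$ |
| Inverse of the best margin | $2^{\Theta(n\log n)}$ | $\mathrm{tow}(n/3\pm O(1))$ |

**A Given Number of Labels.** Once $n$ exceeds $3\log^*k$ by a constant, a vote may need $\Omega\big((n-3\log^*k)\,k\big)$ hypotheses (Theorem 6). Together with the upper bound, this locates the sample size at which a linear cost in $k$ sets in, again up to an additive constant (Corollary 7). The same instances show that the bound $O(\sqrt n/\gamma)$, which follows from discrepancy theory, is tight.

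These lower bounds concern representation. They therefore hold even if the weak learner is exact and the booster knows the base class. In exchange they need small margins, whereas the trade-off of [6] holds at constant margin.

### 1.2 Related work

Mukherjee and Schapire [16] characterized the weak learning conditions under which a plurality vote fits the data. We use the model of [6]. Later work [4, 5] considers other aggregation rules, to which our lower bounds do not apply. Indeed, with an unrestricted rule $n-1$ hypotheses suffice, since they only have to separate differently labeled examples, as in [1].

For two labels, Freund [10] studied the size of a majority in terms of its margin, and Alon, Gonen, Hazan and Moran [1] connected boosting with discrepancy. The binary margin in the table follows from Hadamard's determinant bound and from the threshold gates of Håstad [13] and of Alon and Vũ [2]. For arbitrarily many labels, we know of no earlier upper bound in terms of $n$ alone, and of no lower bound above the $2n-1$ implicit in [6].

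Our proofs borrow from the theory of fractional matchings. Counting saturated vertices is a standard device there; see Füredi [11]. Chung, Füredi, Garey and Graham [7] showed that fractional matching numbers of 3-uniform hypergraphs, unlike those of graphs, have unbounded denominators. Lemma 10 is a quantitative 3-partite form of that fact. Our greedy construction is modeled on the approximation of 1 by unit fractions through Sylvester's sequence [8]. Lemma 12 adapts the usual Hadamard lower bound for discrepancy.

## 2 Background

An *instance* consists of a sample $S=\{(x_1,y_1),\dots,(x_n,y_n)\}$ and a base class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, where $|\mathcal Y|=k\ge2$. We identify hypotheses that agree on the sample, so $\mathcal H$ is finite.

A *vote* is a nonzero function $\lambda:\mathcal H\to[0,\infty)$. Its *size* is the cardinality of its support, and its *weight* is $|\lambda|=\sum_h\lambda(h)$. The *score* of label $\ell$ at $x$ is $\lambda(x,\ell)=\sum_{h:\,h(x)=\ell}\lambda(h)$. The *margin* of $\lambda$ is

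$$\min_{i\le n,\ \ell\ne y_i}\ \frac{\lambda(x_i,y_i)-\lambda(x_i,\ell)}{|\lambda|}.$$

We call the numerator the *gap* of the pair $(i,\ell)$.

**Definition 1** (*size and margin of an instance*). *A vote fits $S$ if its margin is positive, and an instance is realizable if some vote fits it. For a realizable instance, $N(S,\mathcal H)$ is the least size of a vote that fits, and $\gamma(S,\mathcal H)$ is the largest margin of a vote. We write $N(n,k)$ for the maximum of $N(S,\mathcal H)$ over realizable instances with $n$ examples and $k$ labels.*

In the terminology of [6], $S$ is $\gamma$-realizable exactly when $\gamma(S,\mathcal H)\ge\gamma$. Duplicating an example or adding an unused label changes neither quantity, so instances may be padded freely. Finite votes over infinite label sets are also covered, since they use only finitely many labels on $S$.

### 2.1 The margin program

By scaling, $1/\gamma(S,\mathcal H)$ is the value of the linear program

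$$\text{minimize }|\lambda|\quad\text{subject to}\quad\lambda\ge0,\qquad\lambda(x_i,y_i)-\lambda(x_i,\ell)\ge1\quad(i\le n,\ \ell\ne y_i).\tag{1}$$

Standard tools applied to this program give two bounds on the size.

**Lemma 2.** *Every realizable instance satisfies $N(S,\mathcal H)\le n(k-1)$. Moreover, with $\gamma=\gamma(S,\mathcal H)$, some vote with integer weights fits $S$ and has weight at most $4\kappa/\gamma$, where $\kappa=\min\{2n+1,\ 8\sqrt{n+1}\}$. In particular, $N(S,\mathcal H)=O(\sqrt n/\gamma)$.*

The square root comes from the recent proof of the Komlós conjecture [12, 14]. Our theorems use only the term $2n+1$, which comes from the Beck–Fiala theorem [3].

## 3 An upper bound independent of the number of labels

By Lemma 2, it is enough to bound the value $W$ of program (1). Fix an optimal solution $\lambda$, and let $t_i=\lambda(x_i,y_i)$. Order the examples so that $t_1\ge\dots\ge t_n$, and put $t_{n+1}=1\le t_n$. Call a pair $(i,\ell)$ *tight* if its gap equals 1, and let $K_i$ be the number of tight pairs at example $i$. A tight label has score $t_i-1$, so

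$$K_i\le 2W/t_i\qquad\text{whenever }t_i\ge2.\tag{2}$$

The main step shows that the sequence $t_i$ cannot drop too abruptly.

**Lemma 3.** *For every $0\le j\le n$,*

$$\sum_{i=j+1}^{n+1}t_i\ \ge\ \frac{W}{D_j+1},\qquad\text{where}\quad D_j=\Big(j+1+\sum_{i\le j}K_i\Big)^{2j+2+\sum_{i\le j-2}K_i}.$$

Here is the idea. If the sum were much smaller, almost all of $\lambda$ would be wrong on the last $n-j$ examples, and this part would be nearly tied on the tight pairs of the first $j$. The value of a small linear program cannot be positive and very close to zero. Hence some mixture of these hypotheses would have no positive gap on any tight pair. Subtracting it from $\lambda$ would contradict optimality.

Note that $K_{j-1}$ and $K_j$ are absent from the exponent. The predictions of the hypotheses on two examples form a bipartite graph, whose incidence matrix has all its minors in $\{0,\pm1\}$. For this reason it takes three examples to gain a level of the tower.

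**Theorem 4.** *(**Upper bound**) Every realizable instance with $n$ examples satisfies*

$$N(S,\mathcal H)\le\mathrm{tow}(\lfloor n/3\rfloor+6)\qquad\text{and}\qquad1/\gamma(S,\mathcal H)\le\mathrm{tow}(\lfloor n/3\rfloor+6).$$

*The first bound also holds for unweighted votes, with repeated hypotheses counted by multiplicity.*

The proofs are in Appendix A.

## 4 Matching lower bounds

### 4.1 Model definition

We say that an instance *requires $T$ hypotheses* if it is realizable and every vote of nonnegative margin has size at least $T$. A smaller vote then misclassifies some example, however ties are broken.

As in [6], a *booster* receives one member of $\mathcal H$ per call to the weak learner, and outputs a weighted plurality vote of the hypotheses it received. Suppose the instance requires $T$ hypotheses and the target distribution is uniform on $S$. Then no booster achieves error below $1/n$ with fewer than $T$ calls.

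We measure the simplicity of $\mathcal H$ by its *graph dimension*. This is the largest size of a set $A\subseteq\mathcal X$ for which there is a labeling $f$ such that every subset of $A$ equals $\{x\in A:h(x)=f(x)\}$ for some $h\in\mathcal H$. It is at least the Natarajan dimension. When it is bounded, every ERM is an agnostic PAC learner with sample complexity independent of $k$ [9].

### 4.2 Results

**Theorem 5.** *(**Lower bound**) For every $n\ge5$ there is an instance with $n$ examples that requires $\mathrm{tow}(\lfloor n/3\rfloor-1)$ hypotheses and has $1/\gamma(S,\mathcal H)\ge\mathrm{tow}(\lfloor n/3\rfloor-1)$. Its base class has graph dimension at most 6. For $n=10$ there is such an instance that requires $2^{1806}$ hypotheses.*

These instances necessarily use very many labels. The next result prescribes $k$.

**Theorem 6.** *(**Lower bound, $k$ labels**) There is an absolute constant $C$ with the following property. Let $k\ge C$ and $d=n-3\log^*k\ge C$. Then some instance with $n$ examples and $k$ labels requires $\Omega(dk)$ hypotheses and has margin*

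$$\gamma(S,\mathcal H)=\Omega\Big(\frac1{k\sqrt d\,\log^*k}\Big).$$

*If also $n\ge\log\log k$, then its margin is $\Omega(1/(k\sqrt n))$.*

In the last case the instance attains both $n(k-1)$ and $\sqrt n/\gamma$, the two bounds of Lemma 2, up to a constant factor. Combining Theorems 4 and 6 gives the following transition.

**Corollary 7.** *(**The transition at $3\log^*k$**) Let $k\ge C$.*

1. *If $n\le3\log^*k-24$, then $N(n,k)<\log k$.*
2. *If $n\ge3\log^*k+C$, then $N(n,k)=\Omega(k)$.*
3. *If $n\ge4\log^*k+C$, then $N(n,k)=\Theta(nk)$.*

*The lower bounds in items 2 and 3 also apply to the number of calls a booster needs to achieve error below $1/n$, for any weak learner.*

### 4.3 Proof overview

All examples have the same correct label. One example, $x_0$, plays a special role, and the others are divided into blocks. The *main* hypotheses are correct only on $x_0$. Each block also has *helpers*, which are correct only on that block. All helpers make the same mistake on $x_0$.

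**A budget.** Normalize the weight of the main hypotheses to 1. To be correct on $x_0$, a vote must give the helpers total weight below 1. To be correct on a block, its helpers must outweigh the most popular wrong label there. Each block thus has a cost, and the instance is realizable when the costs sum to less than 1.

Suppose all blocks but the last leave only $s$ of the budget. On the last block, the main hypotheses must then spread over at least $1/s$ labels, so there are at least $1/s$ of them. The task is to leave a tiny positive remainder using few examples.

**Spending the budget.** A single example, on which the main hypotheses can split among $q$ labels, costs $1/q$. Spending $\frac12+\frac13+\frac17+\frac1{43}+\cdots$ already gives a doubly exponential bound. A block of three examples costs $1/\nu^*$, where $\nu^*$ is the fractional matching number of a 3-partite hypergraph. These costs are far denser than unit fractions, and one such block reduces a remainder $s$ to less than $2^{-1/\sqrt s}$. Repeating this step gives the tower.

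For Theorem 6 we tune the remainder to lie just above $1/q$, where $q\approx k/2$. The main hypotheses must then be almost uniform over $q$ labels on every example of a long final block. We choose that block so that no small set of hypotheses can achieve this. The proofs are in Appendix B.

## 5 Conclusion

The number of examples alone bounds the size and the inverse margin of a plurality vote, and the optimal bound is a tower of height $n/3\pm O(1)$. With $k$ labels, a linear dependence on $k$ appears at $3\log^*k\pm O(1)$ examples.

Two questions remain open. We have not determined the worst margin as a joint function of $n$ and $k$. We also do not know how large a vote must be if it may misclassify a fixed fraction of the $n$ examples.

## A Omitted proofs of Sections 2 and 3

### A.1 Proof of Lemma 2

Program (1) has $n(k-1)$ constraints besides nonnegativity. A basic optimal solution $\lambda$ therefore has at most $n(k-1)$ nonzero coordinates.

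For the second claim we use two known results. Write $\mathrm{disc}(A)=\min_z\|Az\|_\infty$, where $z$ ranges over vectors with entries $\pm1$.

- A 0/1 matrix with at most $t$ ones per column has discrepancy at most $2t-1$ [3], and less than $3\sqrt{2\pi t}<8\sqrt t$ [12, Corollary 1.2].
- If every column submatrix of $A$ has discrepancy at most $\kappa$, then the coordinates of any real vector $w$ can be rounded up or down to give an integer vector $w'$ with $\|A(w-w')\|_\infty\le\kappa$ [15].

Let $A$ have a column for each $h\in\mathcal H$, a row $\mathbb 1[h(x_i)=\ell]$ for each $i\le n$ and $\ell\in\mathcal Y$, and one row of ones. Every column has $n+1$ ones. We may thus round $3\kappa\lambda$ so that each score, and the weight, changes by at most $\kappa$. After rounding, all gaps are at least $\kappa>0$, and the weight is at most $3\kappa/\gamma+\kappa\le4\kappa/\gamma$. ∎

### A.2 Proof of Lemma 3

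A matrix is *totally unimodular* if all its square submatrices have determinant $0$ or $\pm1$. We use the classical fact that a 0/1 matrix has this property if its rows split into two groups, with each column having at most one 1 in each group. A *line* is a row or a column.

**Lemma 8.** *Let $B$ be a square matrix of order at most $M$ with entries in $\{0,\pm1\}$. If deleting at most $r$ lines leaves a totally unimodular matrix, then $|\det B|\le M^r$.*

*Proof.* We use induction on $r$. If no line is deleted, the claim is the definition. Otherwise, expand the determinant along a deleted line. There are at most $M$ terms, and each minor satisfies the assumption with $r-1$. ∎

*Proof of Lemma 3.* Put $R=\sum_{i=j+1}^nt_i$. We must show that $W\le(D_j+1)(1+R)$.

Let $\mathcal G$ be the set of hypotheses in the support of $\lambda$ that are wrong on all of $x_{j+1},\dots,x_n$. The weight of $\lambda$ outside $\mathcal G$ is at most $R$. If $\mathcal G$ is empty then $W\le R$, so assume it is not. Let $T$ be the set of tight pairs $(i,\ell)$ with $i\le j$.

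**Every distribution $\mu$ on $\mathcal G$ has a positive gap on some pair in $T$.** Suppose not, and consider $\lambda-\eta\mu$ for small $\eta>0$. It is nonnegative, and it satisfies the constraints of (1) that were not tight. The gaps on $T$ do not decrease, by assumption. The gaps at examples $i>j$ do not decrease either, since $\mu(x_i,y_i)=0$. So $\lambda-\eta\mu$ is feasible and has smaller weight, a contradiction.

In particular $T$ is nonempty, and by compactness

$$v^*=\min_\mu\ \max_{(i,\ell)\in T}\ \big(\mu(x_i,y_i)-\mu(x_i,\ell)\big)>0.$$

**The value $v^*$ is at least $1/D_j$.** It is the minimum of $v$ over $\mu\in\mathbb R_{\ge0}^{\mathcal G}$ and $z_1,\dots,z_j,v\in\mathbb R$, subject to

$$\sum_{h\in\mathcal G}\mu(h)=1,\qquad\mu(x_i,y_i)-z_i-v=0\ \ (i\le j),\qquad\mu(x_i,\ell)-z_i\ge0\ \ ((i,\ell)\in T).\tag{3}$$

On the feasible region $\mu$ is bounded, $v$ is bounded below, and $z$ is determined by $\mu$ and $v$. The region thus contains no straight line, and the minimum is attained at a vertex. By Cramer's rule, $v^*\det B$ is an integer for some nonsingular square submatrix $B$ of the coefficient matrix of (3). Hence $v^*\ge1/|\det B|$.

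The coefficient matrix has entries in $\{0,\pm1\}$ and has $j+1+\sum_{i\le j}K_i$ rows. Delete its $j+1$ equality rows, the $j+1$ columns of $z_1,\dots,z_j,v$, and the rows of all pairs with $i\le j-2$. The remaining entries are $\mathbb 1[h(x_i)=\ell]$ with $i\in\{j-1,j\}$. Each column has at most one 1 for each of these two values of $i$, so the remaining matrix is totally unimodular. Lemma 8 gives $|\det B|\le D_j$.

**Comparison with $\lambda$.** Let $\lambda'$ be the restriction of $\lambda$ to $\mathcal G$. Then $|\lambda'|\ge W-R$, and every gap of $\lambda'$ on $T$ is at most $1+R$. Taking $\mu=\lambda'/|\lambda'|$ in the definition of $v^*$ gives

$$(W-R)/D_j\le v^*|\lambda'|\le1+R.$$

Thus $W\le D_j(1+R)+R$, as required. ∎

### A.3 Proof of Theorem 4

Define

$$a_{-2}=a_{-1}=a_0=16,\qquad a_{j+1}=a_j^{\,a_{j-2}^3}\quad(j\ge0).$$

For $j\ge0$ we have $a_{j+1}\ge a_j^3\ge2a_j$ and $a_{j-2}\ge j+1$. We first show that $W<2a_{n+1}$.

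Call $j\in\{0,\dots,n+1\}$ *good* if $W/t_i\le a_i$ for every positive $i\in\{j-2,j-1,j\}$. The index 0 is good. Let $j$ be the largest good index. If $j\ge1$ and $t_j<2$, then $W<2a_j\le2a_{n+1}$, as claimed.

Suppose instead that $j=0$ or $t_j\ge2$. Then $j\le n$. By (2) and the ordering of the examples, $K_i\le2a_j$ for $i\le j$, and $K_i\le2a_{j-2}$ for $i\le j-2$. Using $j+1\le a_{j-2}\le a_j$, we get

$$D_j\le(2a_j^2)^{2a_{j-2}^2},\qquad\text{so}\qquad8(D_j+1)\le a_j^{\,7a_{j-2}^2}\le a_{j+1}.$$

Since $\sum_{i>j}2^{j-i}\le1$, Lemma 3 gives an index $i$ with $j<i\le n+1$ and

$$W/t_i\le2^{i-j}(D_j+1)\le2^{i-j-3}a_{j+1}.$$

Let $i'\in\{i-2,i-1,i\}$ be positive. If $i'\le j$, then $i'\in\{j-1,j\}$, and $W/t_{i'}\le a_{i'}$ because $j$ is good. If $i'>j$, then

$$W/t_{i'}\le W/t_i\le2^{i'-j-1}a_{j+1}\le a_{i'}.$$

So $i$ is good, contradicting the choice of $j$. This proves $W<2a_{n+1}$. By Lemma 2, some integer vote of weight at most $4(2n+1)W\le a_{n+1}^3$ fits $S$.

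It remains to estimate $a_{n+1}$. Induction gives $\prod_{i=-2}^ja_i\le a_j^3$ for $j\ge0$. Therefore

$$\log a_{j+3}=4\prod_{i=-2}^ja_i^3\le a_j^{10},\qquad\text{and hence}\qquad a_{j+3}^{11}\le2^{\,a_j^{11}}.$$

As $a_0^{11}=2^{44}\le\mathrm{tow}(5)$, we obtain $a_{3m}^{11}\le\mathrm{tow}(m+5)$ for all $m\ge0$. Taking $m=\lfloor n/3\rfloor+1$ gives $a_{n+1}^{11}\le\mathrm{tow}(\lfloor n/3\rfloor+6)$, which proves both bounds. ∎

## B Lower bounds: omitted proofs of Section 4

### B.1 The construction of $\mathcal H$

A *block* of length $r$ and width $q$ is a nonempty set of words $E\subseteq[q]^r$. The *load* of a distribution $\mu$ on $E$ is

$$\max_{p\in[r],\ \ell\in[q]}\ \mathbb P_{e\sim\mu}[e_p=\ell].$$

The *cost* $c(E)$ is the minimum load, which is at least $1/q$. The block $[q]$, of length one, has cost exactly $1/q$.

We also view $E$ as an $r$-partite hypergraph, in which the word $e$ is the edge $\{(p,e_p):p\in[r]\}$. A *fractional matching* gives nonnegative weights to the edges, with total at most 1 at each vertex. If $\nu^*(E)$ is the largest total weight of a fractional matching, then scaling shows that $c(E)=1/\nu^*(E)$.

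Given blocks $E_1,\dots,E_m$ of width at most $q$, we build an instance with labels $\{0,1,\dots,2q\}$. The domain consists of a point $x_0$ and disjoint sets $X_1,\dots,X_m$, where $X_j$ indexes the coordinates of $E_j$. The sample contains every point, with label 0.

For each $j$, fix a distribution $\mu_j$ of minimum load on $E_j$. Partition $[0,1)$ into half-open intervals, one of length $\mu_j(e)$ for each $e\in E_j$. Let $e^j(z)$ be the word whose interval contains $z$. The base class consists of the *main hypotheses* $h_z$ for $z\in[0,1)$, and the *helpers* $g_{j,a}$ for $j\in[m]$ and $a\in[q]$:

$$h_z(x)=\begin{cases}0&x=x_0,\\ e^j(z)_x&x\in X_j,\ j\in[m],\end{cases}\qquad\qquad g_{j,a}(x)=\begin{cases}1&x=x_0,\\0&x\in X_j,\\q+a&\text{otherwise.}\end{cases}$$

Only finitely many of the $h_z$ are distinct.

**Lemma 9.** *Let $c_j=c(E_j)$, and suppose that $\Delta=1-\sum_jc_j>0$.*

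1. *The instance is realizable, with margin at least $\Delta/(2m+2)$.*
2. *In any vote of nonnegative margin, the main hypotheses have positive total weight. For each $j$, the distribution they induce on $E_j$ has load at most $c_j+\Delta$, and the margin of the vote is at most $c_j+\Delta$.*
3. *If every block has maximum degree at most 3, then the graph dimension of $\mathcal H$ is at most 6.*

*Proof.* (1) Let $\eta=\Delta/(m+1)$. Weight the main hypotheses by the uniform measure on $z$, and split weight $c_j+\eta$ evenly among $g_{j,1},\dots,g_{j,q}$. The helpers have total weight $1-\eta$, so the smallest gap at $x_0$ is $\eta$. On $X_j$, label 0 has score $c_j+\eta$. A label in $[q]$ has score at most $c_j$, and a label $q+a$ has score at most $1/q\le c_j$. So all gaps are at least $\eta$, and the total weight is less than 2.

(2) Let $M$ be the weight of the main hypotheses, and let $P_j$ be the weight of the helpers of block $j$. The example $x_0$ gives $\sum_jP_j\le M$, so $M>0$. Let $L_j\ge c_j$ be the load of the distribution induced on $E_j$. The score of label 0 on $X_j$ is $P_j$, so $P_j\ge ML_j$. It follows that

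$$ML_j\le P_j\le M-\sum_{i\ne j}Mc_i=M(c_j+\Delta).$$

The margin is at most $P_j/M$, which gives the last claim.

(3) Fix 7 points and a labeling $f$ of them. For each point $x$, the set of $z$ with $h_z(x)=f(x)$ is a union of at most 3 half-open intervals. The main hypotheses therefore give at most $6\cdot7+1=43$ agreement sets.

The agreement set of $g_{j,a}$ is determined by which of the points lie in $X_j$ and which have $f(x)=q+a$. Each of these two subsets has at most 8 possibilities. In total there are at most $43+64<2^7$ agreement sets. ∎

### B.2 Blocks of length three

**Lemma 10.** *Let $b\ge3$ be an integer and let $0<s\le1/b^2$. There is a block $E$ of length 3, width at most $4/s$ and maximum degree at most 3, such that*

$$0<s-c(E)\le s^2\,2^{-b}.$$

*Proof.* For $t\ge1$, let $G_t$ be the 3-partite hypergraph with parts $\{u_1,\dots,u_{t+1}\}$, $\{v_1,\dots,v_t\}$ and $\{w_1,\dots,w_t\}$, and with edges

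$$\{u_i,v_i\},\qquad\{u_i,w_i\},\qquad\{u_{i+1},v_i,w_i\}\qquad(i=1,\dots,t).$$

Complete each edge of size two with a new private vertex in the missing part. The maximum degree is at most 3.

Give the three edges with index $i$ the weights $2^{-i}$, $2^{-i}$ and $1-2^{-i}$. For $i\le t$, each of $u_i,v_i,w_i$ receives total weight exactly 1, and the other vertices receive less. This is a fractional matching of value $t+1-2^{-t}$.

Conversely, give weight $2^{i-t-1}$ to $v_i$ and to $w_i$, weight $1-2^{i-t-1}$ to $u_i$, and weight 0 to the private vertices. The weights in every edge sum to 1, and the total is again $t+1-2^{-t}$. By weak duality,

$$\nu^*(G_t)=t+1-2^{-t}.$$

Let $\nu$ be the least multiple of $2^{-b}$ strictly greater than $1/s$, and let $M=\lceil\nu\rceil\le1/s+1$. Write $\nu=M-\sum_{t\in I}2^{-t}$ with $I\subseteq[b]$. Note that

$$\sum_{t\in I}(t+1)\le b(b+3)/2\le b^2<M.$$

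Let $E$ be the disjoint union of the $G_t$ for $t\in I$ and of $M-\sum_{t\in I}(t+1)$ isolated edges. Then $\nu^*(E)=\nu$. There are at most $3M\le4/s$ edges, so each part has at most $4/s$ vertices. Finally,

$$s-c(E)=\frac s\nu\Big(\nu-\frac1s\Big)\in\big(0,\ s^22^{-b}\big].\qquad∎$$

### B.3 Proof of Theorem 5

Start with the blocks $[2]$, $[3]$ and $[7]$. Their costs sum to $1-1/U_0$, where $U_0=42$.

Suppose the blocks chosen so far have total cost $1-1/U_j$. Add the block of Lemma 10 with $s=1/U_j$ and $b=\lfloor\sqrt{U_j}\rfloor$. The new total cost is $1-1/U_{j+1}<1$, where

$$U_{j+1}\ge U_j^2\,2^{\lfloor\sqrt{U_j}\rfloor}\ge4\cdot2^{\sqrt{U_j}}.\tag{4}$$

Thus $\sqrt{U_{j+1}}/2\ge2^{\sqrt{U_j}/2}$. Since $\sqrt{U_0}/2>2$, we get $U_j\ge\mathrm{tow}(j+1)$.

After $j$ steps, add a final block $[Q]$ with $Q>U_j$. Then $\Delta>0$, and the cost of the final block plus $\Delta$ equals $1/U_j$. By Lemma 9, the instance is realizable, has margin at most $1/U_j$, and has graph dimension at most 6. Moreover, any vote of nonnegative margin induces a distribution on $[Q]$ whose atoms are at most $1/U_j$. Such a vote contains at least $U_j$ main hypotheses.

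The instance has $1+3+3j+1=3j+5$ examples. Take $j=\lfloor(n-5)/3\rfloor$, so that $j+1\ge\lfloor n/3\rfloor-1$, and pad to $n$ examples by duplication. This preserves the graph dimension, since two copies of a point cannot both lie in a shattered set.

For $n=10$, start instead with the five blocks $[2],[3],[7],[43],[1807]$. Now $U_0=1806\cdot1807$, and one step of (4) gives $U_1\ge2^{1806}$. Including $x_0$ and the final block, there are $1+5+3+1=10$ examples. ∎

### B.4 Proof of Theorem 6

We first show how to reach a prescribed total cost with few examples and few labels. Let $\phi(D)=2\lceil\log D\rceil^2$, and write $\phi^{(m)}$ for its $m$-th iterate. For $D>512$ we have $200\le\phi(D)\le D/2$.

**Lemma 11.** *Let $r\ge512$ be an integer, and let $D\ge8$ and $\theta\in[3/4,1]$. Let $m\ge0$ be least such that $\phi^{(m)}(D)\le r$. Then $m\le\log^*D+1$, and there are $m+1$ blocks of total length $r+3m$ whose total cost lies in*

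$$[\,\theta-2/D,\ \theta-1/D\,].$$

*Their width is 2 if $m=0$, and at most $8\phi(D)$ otherwise.*

*Proof.* Put $\psi(D)=\sqrt D/12$. For $D\ge2^{15}$ we have $\psi(\phi(D))\le\frac14\log D\le\log\psi(D)$. So the iterates fall below $2^{15}$ within $\log^*D$ steps. One more step gives a value of at most $450\le r$, which proves the bound on $m$.

We construct the blocks by induction on $m$. If $m=0$, the target interval lies in $[1/2,1]$ and has length at least $1/r$, so it contains a fraction $p/r$. Take the block of all words in $\{1,2\}^r$ with exactly $p$ ones. The uniform distribution has load $p/r$, and averaging over coordinates shows that no distribution has smaller load.

If $m\ge1$, then $D>512$. Let $b=\lceil\log D\rceil$ and $D'=\phi(D)=2b^2$. By induction there are $m$ blocks, of width at most $8D'$, whose total cost $c'$ lies in $[\theta-2/D',\ \theta-1/D']$. Put $s=\theta-c'-1/D$. Since $D'\le D/2$,

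$$\frac1{2D'}\le s\le\frac2{D'}=\frac1{b^2}.$$

Lemma 10 gives a block of length 3 and width at most $8D'$ whose cost lies in $[s-1/D,\ s)$. Adding it completes the induction. ∎

Next we construct the final block.

**Lemma 12.** *Let $q$ be even, let $r\ge2$ be a power of two, and put $\beta=1/(4\sqrt r)$. There is a block of length $r-1$, width $q$ and cost $1/q$, on which every distribution of load at most $(1+\beta)/q$ has support of size at least $qr/8$.*

*Proof.* Let $A$ be an $r\times r$ Hadamard matrix, with rows indexed by $0,\dots,r-1$ and with row 0 equal to all ones. Identify $[q]$ with $[q/2]\times\{\pm1\}$. For each $a\in[q/2]$ and each column $j$, include the word whose $p$-th letter is $(a,A_{pj})$, for $p=1,\dots,r-1$. These words are distinct. The uniform distribution has load $1/q$, so the cost is $1/q$.

Let $\mu$ have load at most $(1+\beta)/q$. Let $\mu_a\in\mathbb R^r$ list the probabilities of the words with index $a$, and let $\omega_a$ be their sum. At coordinate $p$, the letter $(a,\pm1)$ has probability $(\omega_a\pm(A\mu_a)_p)/2$. Hence

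$$|(A\mu_a)_p|\le\delta_a:=\frac{2(1+\beta)}q-\omega_a\qquad(p=1,\dots,r-1).$$

The $q/2$ numbers $\delta_a$ are nonnegative and sum to $\beta$. So at least $q/4$ indices $a$ have $\delta_a\le4\beta/q$. For each of them $\omega_a\ge2(1-\beta)/q\ge1/q$, and therefore $\delta_a\le\omega_a/\sqrt r$. By orthogonality,

$$r\|\mu_a\|_2^2=\|A\mu_a\|_2^2\le\omega_a^2+(r-1)\delta_a^2\le2\omega_a^2.$$

By Cauchy–Schwarz, $\mu_a$ has at least $\omega_a^2/\|\mu_a\|_2^2\ge r/2$ nonzero entries. Summing over these indices gives the claim. ∎

*Proof of Theorem 6.* Let $q=2\lfloor(k-1)/4\rfloor$, and let $r$ be the power of two with $d/8<r\le d/4$. For $C$ large enough, $q\ge4$ and $r\ge512$. Apply Lemma 11 with

$$\theta=1-1/q,\qquad D=8q\sqrt r.$$

If $m\ge1$, then $r<D\le4k\sqrt r$, which implies $D<16k^2$. So in all cases $m\le\log^*k+2$, and the blocks have width $O(\log^2k)$. This width is at most $q$ for $C$ large enough.

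Add the block of Lemma 12 and form the instance of Section B.1. It uses $2q+1\le k$ labels, and its number of examples is

$$1+(r+3m)+(r-1)\le d/2+3\log^*k+6\le n.$$

Pad it to $n$ examples and $k$ labels.

The total cost is $1-\Delta$, where $1/D\le\Delta\le2/D=\beta/q$. By Lemma 9, the instance is realizable, and any vote of nonnegative margin induces a distribution of load at most $(1+\beta)/q$ on the last block. By Lemma 12, such a vote has size at least $qr/8=\Omega(dk)$.

There are $m+2$ blocks, so Lemma 9 also gives

$$\gamma(S,\mathcal H)\ge\frac1{(2m+6)D}=\Omega\Big(\frac1{(m+1)\,k\sqrt d}\Big).$$

This is the first bound on the margin. If $n\ge\log\log k$, then for $C$ large enough $d\ge n/2$ and

$$r\ge\tfrac1{16}\log\log k\ge\phi^{(3)}(16k^2).$$

Since $\phi$ is nondecreasing, $m\le3$, and the second bound follows. ∎

### B.5 Proof of Corollary 7

If $n\le3\log^*k-24$, Theorem 4 gives $N(n,k)\le\mathrm{tow}(\log^*k-2)$. This is less than $\log k$, because $\mathrm{tow}(\log^*k-1)<k$. Item 2 is immediate from Theorem 6. In item 3 we have $d\ge n/4$, so Theorem 6 gives $\Omega(nk)$, and Lemma 2 gives the matching upper bound. The statement about boosters follows from Section 4.1. ∎
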